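# Modulating Robustness in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**A BICRITERIA APPROXIMATION SCHEME FOR KNOWN PLANTS WITH SIMULATED DISTURBANCES**

A designer who accepts some probability of exceeding a cost limit can often lower that limit considerably. Garatti and Campi [1] turned this exchange into a design method, which discards sampled scenarios greedily and certifies the violation probability of each resulting design. The certificate does not say how much better another controller could have done.

This article gives a controller that is provably close to the best one. The setting is finite-horizon control of a known linear plant with a quadratic cost, where the disturbances can be simulated conditionally on the measurements. Given a limit $r$ and an accuracy $\eta$, a randomized controller is constructed whose probability of exceeding $(1+\eta)r$ is at most $\eta$ above the least probability with which *any* causal controller, linear or not, exceeds $r$. The running time is polynomial in the horizon and the dimensions, with a degree independent of $\eta$. No assumption is made on the independence, moments, or shape of the disturbances. The constant in the running time is exponential in a power of $1/\eta$ and is far too large for implementation, so this is a result about the complexity of the problem.

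Two further results delimit this scheme. Unless NP $\subseteq$ BPP, it cannot be made polynomial in $1/\eta$, nor extended to peak costs or to arbitrary plant uncertainty. For norm costs and uncertain plants with bounded gain spread, a second algorithm operates on an explicitly given scenario tree. It solves polynomially many convex programs, relaxes the limit by $1+\eta$, and multiplies the optimal violation probability by a factor independent of horizon and dimension. Unless P = NP, that factor is optimal to within an additive four.

The first part of the article explains the principles, and the second states the algorithms and theorems. Proofs are collected at the end.

## PRINCIPLES

### The Control Problem

Uncertainty is described by a scenario $\delta$, drawn from a standard Borel space $\Delta$ with probability $\Pr$. At stage $t=1,\dots,T$, the controller knows a record $h_t=h_t(\delta)$, also with values in a standard Borel space. Nothing is forgotten, that is, $h_{t-1}$ is a function of $h_t$, and $h_0$ is constant. A *controller* is a sequence of measurable maps $u_t=u_t(h_t)\in\mathbb R^{n_u}$. Its cost is $\ell(u,\delta)\ge0$, where $u$ stacks the $T$ inputs.

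The main instance is

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad \ell=\sum_{t=1}^T\left(x_{t+1}^\top Q_tx_{t+1}+u_t^\top R_tu_t\right),\tag{1}$$

with known matrices, $Q_t\succeq0$, and $R_t\succ0$. Here $\delta$ contains $x_1$, the disturbances, and any measurement noise. Since the plant is known, the effect of past inputs can be subtracted from linear measurements, which leaves a record that depends on $\delta$ only [2]. State feedback, output feedback, and feedforward compensation are therefore all covered.

**Definition 1 (Optimal Cost-Violation Curve)**

Let $V(u,r):=\Pr\{\ell(u,\delta)>r\}$, and define

$$V^*(r):=\inf_uV(u,r),\qquad \ell^*_\varepsilon:=\inf\{r: V(u,r)\le\varepsilon\text{ for some }u\}.\tag{2}$$

The value $\ell^*_\varepsilon$ is that of problem (5) in [1], with the design ranging over all controllers. A randomized controller also uses a seed independent of $\delta$, and $V$ then includes the average over the seed. By Fubini's theorem, randomization cannot improve on $V^*$.

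### Why a Few Stages Are Enough

Problem (2) is not convex, since it includes the choice of which scenarios to give up. Its unknown is a function of a growing record, and a tree that branches at every stage has size exponential in $T$.

The way around these obstacles is to *sample the stages* as well as the scenarios. After a change of variables, the cost is a sum of squared distances between actions and uncertain targets. At each stage, some scenarios are drawn among those that have not yet accumulated a large cost, and the action is an average of their targets. If these targets are close together, the choice of the average matters little. If they are far apart, every action is expensive for some of the scenarios. Since each scenario has only a bounded cost to spend, the second situation cannot occur often.

Choices of little importance cannot be ignored, because their effects add up. They can, however, be *audited at random*. After each action, a coin decides whether the action is written in a ledger, where it is weighted by the inverse of the audit probability. The controller acts before the coin is tossed, so it cannot misbehave only at the unaudited stages.

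It turns out that a number of audits independent of $T$ reproduces the cost accurately, under every strategy. Optimizing the ledger is then a problem with a bounded number of decisions, each with a bounded number of alternatives. Simulation solves such a problem globally, convex or not. At every stage, the controller plays the action that would be best if that stage were audited.

### Notes on Earlier Work

Sampling followed by *optimal* discarding approximates a chance-constrained problem [3], [4], but leaves a combinatorial search, and the sample size grows with the number of design variables. Convex surrogates [5], [6] are tractable but can be conservative. Bicriteria guarantees in polynomial time are known for single-stage covering problems [7].

Dynamic programming for chance constraints [8], [9] uses a Markov model and, numerically, a grid that grows exponentially with the state dimension. The general bounds for conditional sampling grow exponentially with the horizon [10], [11]. This growth has been overcome for optimal stopping [12] and for classes of convex multistage programs [13], neither of which contains (2).

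For $T=1$ and no measurements, the quadratic problem is that of finding a smallest enclosing ball with outliers. Approximation schemes for that case are known [14], [15], as is the impossibility of a fully polynomial scheme [16]. The new content of Theorem 1 is the passage to an arbitrary horizon with feedback. To the author's knowledge, no earlier algorithm approximates (2) for (1) to arbitrary fixed accuracy in time polynomial in both horizon and dimension.

Several tools are borrowed. Inverse-probability weighting comes from [17], and acting before a random query is familiar from label-efficient prediction [18]. The use of short averages is Maurey's method [19], and the planner is that of [11]. The second algorithm combines the local-ratio technique [20] with the minimization of an excess cost, as in [21]. The constant-gap hardness results rest on [22].

## ALGORITHMS

**Assumption 1 (Known Plant and Quadratic Cost)**

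For all $u$ and $\delta$, $\ell(u,\delta)=u^\top Hu+2g(\delta)^\top u+g_0(\delta)\ge0$, where $H\succ0$ is known and independent of $\delta$, and $g,g_0$ are measurable.

**Assumption 2 (Conditional Simulator)**

Given $t\in\{0,\dots,T\}$ and $h_t$, a simulator draws a fresh scenario from $\Pr(\cdot\mid h_t)$ and returns its values of $g,g_0,h_1,\dots,h_T$.

Problem (1) satisfies Assumption 1, and $g,g_0$ are computed from $x_1$ and the disturbances in polynomial time. Under state feedback with independent disturbances, Assumption 2 only requires drawing the future disturbances. Under noisy output feedback, it requires sampling from a posterior distribution.

Fix $r>0$ and factor $H/r=\Lambda^\top\Lambda$ with $\Lambda$ lower triangular. With $a=\Lambda u$, $y(\delta)=-\Lambda^{-\top}g(\delta)/r$, and $c(\delta)=\min_u\ell(u,\delta)/r\ge0$,

$$\frac{\ell(u,\delta)}r=c(\delta)+\sum_{t=1}^T\|a_t-y_t(\delta)\|^2.\tag{3}$$

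Both $\Lambda$ and its inverse are lower triangular, so choosing $u$ causally is equivalent to choosing the *actions* $a_t$ causally. The *target* $y_t(\delta)$ may depend on the future and may never be observed.

### The Audit Procedure

Given $\eta\in(0,1)$, set

$$\alpha=\frac1{\lceil8/\eta\rceil},\quad m=\frac5{\alpha^3},\quad k=m^2,\quad M=1+\frac{100m}\alpha,\quad\gamma=\frac{\alpha^3}{200M},\quad K=\frac{80M}{\gamma\alpha},$$

$$N=\left\lceil\frac{2M+8\ln(T/\alpha)}\alpha\right\rceil,\qquad W=\left\lceil\frac{2K^4\ln(2M^k)}{\alpha^2}\right\rceil.$$

Only $N$ depends on $T$.

For each past stage, the ledger contains a baseline action $b_t$ and a coin $\chi_t\in\{0,1\}$. If $\chi_t=1$, the stage is *audited*, and the ledger also contains $a_t$ and the audit probability $\pi_t$. From the ledger alone, every scenario $\delta'$ can be assigned the *booked costs*

$$\hat j_t(\delta')=\|b_t-y_t(\delta')\|^2+\frac{\chi_t}{\pi_t}\Big(\|a_t-y_t(\delta')\|^2-\|b_t-y_t(\delta')\|^2\Big),\qquad\hat J_t=\sum_{s\le t}\hat j_s,\tag{4}$$

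with the convention $0/0=0$. Scenario $\delta'$ is *live at stage $t$* if $\hat J_s(\delta')\in[-1,2]$ for all $s<t$.

**TABLE 1 Stage $t$ of the audit procedure.**

> 1. Observe $h_t$ and draw $N$ scenarios from $\Pr(\cdot\mid h_t)$. IF fewer than $M$ are live, THEN STOP. Otherwise, retain the first $M$ live scenarios, and let $Y_1,\dots,Y_M$ be their targets $y_t$. Set
> $$b_t=Y_1,\qquad D_t=\max_i\|Y_i-Y_1\|,\qquad\pi_t=\min\{1,D_t^2/\gamma\}.$$
> 2. Choose $\iota\in\{1,\dots,M\}^k$ and apply $a_t=(Y_{\iota_1}+\dots+Y_{\iota_k})/k$.
> 3. Toss a fresh coin $\chi_t$, equal to 1 with probability $\pi_t$, and update the ledger. IF this is the $K$th audit, THEN STOP.
>
> After a STOP, all remaining actions are zero.

A run is *won* if it never stops, the true scenario $\delta$ is live at stage $T+1$, and

$$c(\delta)+\hat J_T(\delta)\le1+4\alpha.\tag{5}$$

### The Audited Control Algorithm

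It remains to specify the choice in point 2. Call $s=(t,h_t,\text{ledger},Y_1,\dots,Y_M)$ the *state* at that point. Whether a run is won does not depend on the unaudited actions, so a simulation can skip them. Table 2 exploits this fact.

**TABLE 2 The audited control algorithm.**

> NEXT$(s,\iota)$: Enter stage $t$ in a copy of the ledger as audited, with choice $\iota$. IF this is the $K$th audit, RETURN 0. Otherwise, draw a scenario from $\Pr(\cdot\mid h_t)$, treat it as the true one, and run Table 1 from stage $t+1$, omitting point 2. As soon as a coin shows 1, RETURN the state of that stage. If the run stops or ends first, RETURN 1 if it is won and 0 if it is not.
>
> VALUE$(s)$: IF $s\in\{0,1\}$, RETURN $s$. Otherwise, FOR each $\iota$, let $\hat\omega(s,\iota)$ be the average of $W$ independent evaluations of VALUE(NEXT$(s,\iota)$). RETURN $\max_\iota\hat\omega(s,\iota)$.
>
> **Controller $\hat u$:** Run Table 1. In point 2, compute all $\hat\omega(s,\iota)$ with fresh random draws and choose a maximizing $\iota$.
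>
> **Certificate $\hat\varepsilon$:** Generate a first audited state, or a final outcome, by simulating as in NEXT from $h_0$ and an empty ledger. Apply VALUE to it. Let $1-\hat\varepsilon$ be the average of $\lceil\ln(2/\beta)/(2\alpha^2)\rceil$ independent repetitions.

**Theorem 1**

Let Assumptions 1 and 2 hold, let $r>0$, and let $\eta,\beta\in(0,1)$. For every probability $\Pr$, the randomized controller $\hat u$ satisfies

$$V\big(\hat u,(1+\eta)r\big)\le V^*(r)+\eta.\tag{6}$$

With probability at least $1-\beta$, the certificate satisfies

$$V\big(\hat u,(1+\eta)r\big)-\eta\ \le\ \hat\varepsilon\ \le\ V^*(r)+\eta.\tag{7}$$

Each stage uses at most $C(\eta)\,T\ln(2T)$ simulator calls and $C(\eta)\,\mathrm{poly}(T,n_u)$ operations on real numbers. Here $C(\eta)=\exp(O(\eta^{-19}))$ depends on $\eta$ only, and the polynomial is universal. The same bounds, multiplied by $\ln(2/\beta)$, hold for the certificate.

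### Further Comments on Theorem 1

Relation (7) certifies the design from both sides. The controller violates $(1+\eta)r$ with probability at most $\hat\varepsilon+\eta$, while no controller violates $r$ with probability below $\hat\varepsilon-\eta$. Varying $r$ gives a cost-violation plot that brackets the optimal curve.

To design for a prescribed $\varepsilon$, suppose that $0<r_0\le\ell^*_\varepsilon\le r_1$. Compute $\hat\varepsilon$ on the grid $r_0(1+\eta)^i$, up to the first point above $r_1$, dividing $\beta$ among the grid points. Select the smallest point with $\hat\varepsilon\le\varepsilon+\eta$. When all the certificates are valid, the first grid point above $\ell^*_\varepsilon$ qualifies. Hence, with probability at least $1-\beta$, the selected controller has

$$V\big(\hat u,(1+\eta)^2\ell^*_\varepsilon\big)\le\varepsilon+2\eta.$$

The error in probability is additive, so $\eta$ has to be small compared with $\varepsilon$. The theorem concerns one chance constraint, on the total cost, and it does not include hard constraints on inputs or states.

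### An Algorithm for Other Costs and Uncertain Plants

Assumptions 1 and 2 are now replaced by the following one.

**Assumption 3 (Finite Tree and Bounded Gain Spread)**

The set $\Delta$ consists of $n$ listed scenarios, with known records and probabilities $p_\delta>0$. Each $\ell(\cdot,\delta)$ is nonnegative and convex. For some norm $\|\cdot\|_\circ$ and known $\kappa\ge1$, and for all $\delta$ and all input sequences $v,v'$,

$$\|v-v'\|_\circ\le\ell(v,\delta)+\ell(v',\delta),\qquad\ell(v,\delta)\le\ell(v',\delta)+\kappa\|v-v'\|_\circ.\tag{8}$$

Condition (8) holds for $\ell=\|G_\delta v+g_\delta\|$, in any norm, if $\|v\|_\circ\le\|G_\delta v\|\le\kappa\|v\|_\circ$. Thus $\kappa$ measures the uncertainty in the control channel. A known injective $G$ has $\kappa=1$, and so does the square root of the cost in (1). When $T=1$ and $\Delta$ is a sample, the algorithm below is an alternative to the greedy removal of [1].

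A *node at level $t$* is a set of scenarios sharing a value of $h_t$. Level 0 is $\Delta$, and level $T+1$ consists of the singletons. The *parent* of a node is the node at the preceding level that contains it.

The algorithm maintains weights $0\le q\le p$, and a scenario with $q_\delta>0$ is a *survivor*. A *test* is a pair $(\delta,\mathcal C)$, where $\mathcal C$ is a node at level at least 1 with $q(\mathcal C)>0$, and $\delta$ is a survivor in its parent. The test *passes* if

$$\min_{u:\ \ell(u,\delta)\le r}\ \sum_{\delta'\in\mathcal C}q_{\delta'}\big(\ell(u,\delta')-r\big)_+\ \le\ \eta r\,q(\mathcal C).\tag{9}$$

The minimum is over controllers and is a convex program. An infeasible program counts as a failure.

**TABLE 3 Weighted scenario removal.**

> 1. Set $q=p$ and $\lambda=\eta/(\eta+2\kappa)$.
> 2. WHILE some test fails, take a failing test $(\delta,\mathcal C)$ whose node has the largest level. Set $f=\lambda\mathbf 1_{\{\delta\}}+q\mathbf 1_{\mathcal C}/q(\mathcal C)$, and subtract from $q$ the largest multiple of $f$ that keeps $q\ge0$.
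> 3. RETURN a controller $\tilde u$ minimizing $\sum_\delta q_\delta(\ell(u,\delta)-r)_+$.

**Theorem 2**

Under Assumption 3, for all $r,\eta>0$, Table 3 solves $O(n^3T)$ convex programs and returns a controller with

$$V\big(\tilde u,(1+\eta)r\big)\le\Big(\frac{2\kappa}\eta+2\Big)V^*(r).\tag{10}$$

For polyhedral costs with rational data, a rounded version runs in polynomial time and increases the factor in (10) by an arbitrarily small fixed amount.

### What Cannot Be Improved

**Theorem 3**

The following problems are NP-hard, already for $T=1$, no measurements, and a finite $\Delta$ with rational data.

a) Under Assumption 1, with $1/\eta$ given in unary, distinguish $V^*(r)\le\varepsilon$ from $V^*((1+\eta)r)>\varepsilon+2\eta$.

b) Fix a rational $\kappa\ge1$, numbers $\eta>0$ and $\xi\in(0,1/4)$, and an integer $d$ with $3\le d<2\kappa/\eta$. For peak costs $\|G_\delta u+g_\delta\|_\infty$ satisfying (8), distinguish $V^*(r)\le\frac1{d-1}+\xi$ from $V^*((1+\eta)r)\ge1-\xi$. If $\kappa=1$, $G_\delta$ can be taken independent of $\delta$.

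c) Fix $\xi\in(0,1/4)$ and an integer $F\ge1$. For quadratic costs whose positive definite Hessian depends on $\delta$, distinguish $V^*(r)\le\xi$ from $V^*(Fr)\ge1-\xi$.

Part a) is essentially known [16] and is included for completeness. Unless NP $\subseteq$ BPP, it excludes a polynomial $C(\eta)$, while b) and c) exclude extensions of Theorem 1 to peak costs and to arbitrary plant uncertainty.

Part b) also shows that Theorem 2 is nearly sharp. Take $d=\lceil2\kappa/\eta\rceil-1$ and $\xi$ small. Then, unless P = NP, no polynomial-time algorithm achieves (10) with a factor $b$ such that $1\le b<2\kappa/\eta-2$.

## AN EXAMPLE

In (3), let $r=1$, $c=0$, and $y_t=\sigma/\sqrt T$. The parameter $\sigma$ is never measured, and it equals 0 with probability 0.6 and 3 with probability 0.4.

The design that is best on average is $a_t=1.2/\sqrt T$, with cost 1.44 or 3.24. The best worst-case design is $a_t=1.5/\sqrt T$, with cost 2.25. Both violate the limit with certainty. The two target sequences are at distance 3, so no design serves both, and $a=0$ attains $V^*(1)=0.4$.

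For large $T$, changing one action between the two targets has almost no effect. The decision to give up $\sigma=3$ is spread over the whole horizon. Table 1 audits each stage with probability at most $9/(\gamma T)$, and so condenses this decision into at most $9/\gamma$ audits on average, whatever the value of $T$.

## PROOFS

### Proof of Theorem 1

By (3), take $r=1$. A *strategy* is any rule for point 2 of Table 1 that uses $h_t$, the draws and coins seen so far, and independent randomness. Lemmas 1–3 hold for every strategy.

Unless otherwise indicated, costs are evaluated at the true scenario $\delta$. Write

$$j_t=\|a_t-y_t(\delta)\|^2,\qquad J_t=\sum_{s\le t}j_s,\qquad\bar j_t=\min\{1,j_t\}.$$

Let $L_t$ be the event that the run reaches point 2 of stage $t$ and $\delta$ is live at stage $t$. These events decrease with $t$.

Realize all simulator calls and coins by seeds independent of $\delta$. Let $\mathcal G_t$ be generated by $h_t$ and the seeds used before stage $t$. Given $\mathcal G_t$, the set of live scenarios is fixed, and $\delta$ and the $N$ draws of point 1 are independent with law $\Pr(\cdot\mid h_t)$. Let $\mu_t$ be this law conditioned on being live. Since $L_t$ imposes one condition on $\delta$ and a separate condition on the draws, the following property holds.

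**(P)** *Given $\mathcal G_t$ and $L_t$, the true scenario and the $M$ retained scenarios are independent with law $\mu_t$, and the true scenario is independent of $a_t$.*

Define the spread

$$\tau_t=\iint\min\{1,\|y_t(\delta')-y_t(\delta'')\|^2\}\,d\mu_t(\delta')\,d\mu_t(\delta'').$$

Note that $\pi_t\le\gamma^{-1}\sum_i\min\{1,\|Y_i-Y_1\|^2\}$ and that, for all vectors $y,y',a$,

$$\min\{1,\|y-y'\|^2\}\le2\min\{1,\|y-a\|^2\}+2\min\{1,\|y'-a\|^2\}.$$

Property (P) therefore gives

$$E[\pi_t\mid\mathcal G_t,L_t]\le\frac{M\tau_t}\gamma,\qquad\tau_t\le4E[\bar j_t\mid\mathcal G_t,L_t].\tag{11}$$

**Lemma 1 (One Entry of the Ledger)**

Given $\delta$ and everything preceding the coin $\chi_t$, the booked cost $\hat j_t$ has mean $j_t$. If $j_t\le8$, its variance is at most $64\gamma\bar j_t+2\gamma^2\pi_t$. If $j_t>8$, the probability that $\hat j_t\le4$ is at most $5\gamma$.

*Proof.* If $\pi_t=1$, then $\hat j_t=j_t$. The same holds if $\pi_t=0$, because then $a_t=b_t$.

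Otherwise $D_t^2=\gamma\pi_t$, and

$$\hat j_t-j_t=(\chi_t/\pi_t-1)\,d_t,\qquad d_t=j_t-\|b_t-y_t\|^2,$$

which has mean zero. Since $\|a_t-b_t\|\le D_t$, it follows that $|d_t|\le D_t(2\sqrt{j_t}+D_t)$. The variance is thus at most

$$d_t^2/\pi_t\le8\gamma j_t+2\gamma^2\pi_t.$$

For $j_t\le8$, use $j_t\le8\bar j_t$. For $j_t>8$, Chebyshev's inequality gives the bound $(8\gamma j_t+2\gamma^2)/(j_t/2)^2\le5\gamma$. ∎

The next lemma is where the horizon disappears.

**Lemma 2 (Few Audits)**

$$E\sum_t\mathbf 1_{L_t}\bar j_t\le20,\qquad E\sum_t\mathbf 1_{L_t}\tau_t\le80,\qquad E\sum_t\mathbf 1_{L_t}\pi_t\le\frac{80M}\gamma.$$

*Proof.* Call the first expectation $S$, which is at most $T$. By (11), the other two are at most $4S$ and $4MS/\gamma$. It suffices to show that $S\le20$.

Let $\psi$ have derivative 1 on $[-1,3]$, 0 outside $[-2,4]$, and linear in between. Then $\psi$ is nondecreasing, its total variation is 5, and $\psi'$ is 1-Lipschitz. Moreover,

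$$\psi(x+j)-\psi(x)\ge\min\{1,j\}\qquad\text{for }x\in[-1,2],\ j\ge0.$$

On $L_t$, $\hat J_{t-1}\in[-1,2]$. Consider the mean of $\psi(\hat J_t)-\psi(\hat J_{t-1})$ over the coin $\chi_t$.

If $j_t\le8$, expand $\psi$ around $\hat J_{t-1}+j_t$. The first-order term has mean zero, and the remainder is at least $-(\hat j_t-j_t)^2/2$. By Lemma 1, the mean increment is at least $\bar j_t-32\gamma\bar j_t-\gamma^2\pi_t$.

If $j_t>8$, the increment is at least 1 when $\hat j_t>4$, and it is never below $-5$. Its mean is therefore at least $1-30\gamma$.

Since $\gamma\le1/64$, the mean is at least $\bar j_t/2-\gamma^2\pi_t$ in both cases. The events $L_t$ decrease, so $\sum_t\mathbf 1_{L_t}(\psi(\hat J_t)-\psi(\hat J_{t-1}))$ telescopes and is at most 5. Hence

$$5\ge\frac S2-4M\gamma S\ge\frac S4.\qquad∎$$

**Lemma 3 (Accuracy of the Ledger)**

Let $Z_t=\sum_{s\le t}\mathbf 1_{L_s}\mathbf 1_{\{j_s\le8\}}(\hat j_s-j_s)$. Let $\mathcal E$ be the event that $\max_t|Z_t|\le\alpha$ and that $\hat j_t>4$ whenever $L_t$ holds and $j_t>8$. Then $\Pr(\mathcal E)\ge1-\alpha$, and

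$$\Pr\{\ell\le1+5\alpha\}\ge\Pr\{\text{the run is won}\}-\alpha.\tag{12}$$

*Proof.* By Lemmas 1 and 2, $Z$ is a martingale with $EZ_T^2\le(1280+160M)\gamma$. The expected number of stages with $L_t$ and $j_t>8$ is at most 20. Kolmogorov's maximal inequality and Lemma 1 give

$$\Pr(\mathcal E^c)\le\frac{(1280+160M)\gamma}{\alpha^2}+100\gamma\le\frac{200M\gamma}{\alpha^2}=\alpha.$$

In a won run, all the $L_t$ hold and all the $\hat J_t$ lie in $[-1,2]$, so $\hat j_t\le3$ for every $t$. On $\mathcal E$, this forces $j_t\le8$ for every $t$. Thus $|\hat J_T-J_T|=|Z_T|\le\alpha$, and (5) gives $\ell\le1+5\alpha$. ∎

**Lemma 4 (Every Controller Can Be Imitated)**

Let $a^\circ$ be any controller, and let $\Gamma$ be the set of scenarios on which its cost is at most 1. Some strategy wins with probability at least $\Pr(\Gamma)-5\alpha$.

*Proof.* The strategy is used only in the analysis and need not be computable. At stage $t$, let $x=a_t^\circ(h_t)$, and let $F_t$ be the event that at least $m$ retained scenarios lie in $\Gamma$.

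- If $F_t$ fails, play $b_t$.
- If $F_t$ holds, let $x+X_1,\dots,x+X_m$ be the targets of the first $m$ of these scenarios. Let $z_i$ be the point of minimum norm in $\mathrm{conv}\{X_1,\dots,X_i\}$. Draw $i$ uniformly from $\{1,\dots,m\}$, and play the available action nearest to $x+z_i$.

Put $j^\circ_t=\|x-y_t(\delta)\|^2$ and $e_t=(\sqrt{j_t}-\sqrt{j^\circ_t})_+$. The first task is to bound these errors.

*The error on $F_t$.* Condition on $\mathcal G_t$, $L_t$, $F_t$, and $\delta\in\Gamma$. By (P), the vectors $X_0:=y_t(\delta)-x,X_1,\dots,X_m$ are independent and identically distributed. Let $v=E\|X_0\|^2\le1$, which is the conditional mean of $j_t^\circ$.

Let $z_i'$ be the point of minimum norm in $\mathrm{conv}\{X_0,\dots,X_i\}$. Every $z$ in this hull satisfies $\|z-z_i'\|^2\le\|z\|^2-\|z_i'\|^2$. In particular,

$$\|X_0-z_i'\|\le\|X_0\|,\qquad\|z_i-z_i'\|^2\le\|z_i\|^2-\|z_i'\|^2.$$

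The first inequality gives

$$e_t\le\|a_t-x-z_i\|+\|z_i-z_i'\|.$$

For $i<m$, $z_i'$ has the same law as $z_{i+1}$. The second inequality therefore telescopes in expectation, and

$$\frac1m\sum_{i=1}^mE\|z_i-z_i'\|^2\le\frac{E\|z_1\|^2}m=\frac vm.$$

Next, write $z_i$ as a convex combination of the $X_l$, and average $k$ independent draws made with those weights. The mean squared error is at most $k^{-1}\sum_{l=1}^m\|X_l\|^2$, so some available action is within this squared distance of $x+z_i$. Hence $E\|a_t-x-z_i\|^2\le mv/k=v/m$, and $Ee_t^2\le4v/m$.

Removing the conditioning, and using $\sum_tj_t^\circ\le1$ on $\Gamma$,

$$E\sum_t\mathbf 1_{L_t\cap F_t\cap\{\delta\in\Gamma\}}\,e_t^2\le\frac4m.\tag{13}$$

*The error off $F_t$.* If the run has not stopped before stage $t$, define

$$\phi_t=\Pr\{\delta\in\Gamma\text{ and }\delta\text{ is live at stage }t\mid\mathcal G_t\}.$$

Suppose that $\phi_t\ge\alpha$, so that $\mu_t(\Gamma)\ge\alpha$, and condition on $\mathcal G_t$ and $L_t$. If $F_t$ fails, then fewer than $m$ of the retained scenarios numbered $2,\dots,M$ lie in $\Gamma$. Since $(M-1)\alpha=100m$, Chebyshev's inequality bounds the probability of the latter event by $100m/(99m)^2\le1/(80m)$. That event is independent of $(\delta,Y_1)$, and $e_t^2\le\|Y_1-y_t(\delta)\|^2$ when $F_t$ fails. Thus

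$$E[\mathbf 1_{F_t^c}\min\{1,e_t^2\}\mid\mathcal G_t,L_t]\le\frac{\tau_t}{80m}.$$

Together with Lemma 2 and (13), this shows that

$$\Xi:=\sum_t\mathbf 1_{L_t\cap\{\delta\in\Gamma,\ \phi_t\ge\alpha\}}\min\{1,e_t^2\}\quad\text{satisfies}\quad E\,\Xi\le\frac5m=\alpha^3.\tag{14}$$

*Five exceptional events.* Each of the following events has probability at most $\alpha$.

1. The scenario $\delta$ lies in $\Gamma$ and is live at some stage with $\phi_t<\alpha$. Indeed, let $t_0$ be the first stage with $\phi_t<\alpha$. Then $\{t_0=t\}\in\mathcal G_t$, and on this exceptional event $\delta$ is live at $t_0$. Its probability is at most $\sum_tE[\mathbf 1_{\{t_0=t\}}\phi_t]\le\alpha$.
2. Point 1 stops the run at a stage with $\phi_t\ge\alpha$. At such a stage each draw is live with probability at least $\alpha$, and $N\alpha\ge2M$. Chernoff's bound gives a total probability of at most $Te^{-N\alpha/8}\le\alpha$.
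3. The inequality $\sum_t\mathbf 1_{L_t}\chi_t\ge K$ holds. Use Lemma 2 and Markov's inequality.
4. The inequality $\Xi>\alpha^2$ holds. Use (14) and Markov's inequality.
5. The event $\mathcal E$ fails. Use Lemma 3.

*Conclusion.* Suppose that $\delta\in\Gamma$ and that none of these events occurs. Assume inductively that the run has not stopped before stage $t$ and that $\delta$ is live at stage $t$, as is true for $t=1$.

The exclusion of events 1 and 2 gives $\phi_s\ge\alpha$ and $L_s$ for all $s\le t$. The exclusion of event 4 then gives $\sum_{s\le t}e_s^2\le\alpha^2$. By Minkowski's inequality,

$$c+J_t\le\Big(\sqrt{c+\textstyle\sum_{s\le t}j_s^\circ}+\alpha\Big)^2\le(1+\alpha)^2\le1+3\alpha.$$

In particular, $j_s\le8$ for all $s\le t$, so $\mathcal E$ gives $|\hat J_t-J_t|\le\alpha$. Hence

$$-\alpha\le\hat J_t\le1+4\alpha-c\le2,$$

and $\delta$ is live at stage $t+1$. By the exclusion of event 3, point 3 does not stop the run. This completes the induction, and the last display at $t=T$ gives (5). ∎

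**Lemma 5 (Planning)**

Let $\omega^*$ be the largest winning probability of any strategy. The controller $\hat u$ wins with probability at least $\omega^*-\alpha$. With probability at least $1-\beta$, $|1-\hat\varepsilon-\omega^*|\le2\alpha$.

*Proof.* Given all the controller's information at an audited stage $t$, the true scenario has law $\Pr(\cdot\mid h_t)$. Unaudited actions affect neither the records, nor the ledger, nor the laws of the draws in point 1 and of the coins. Therefore, whatever the strategy, the next audited state or final outcome has the conditional law of NEXT$(s,\iota)$.

The audited states thus form a Markov decision process with at most $K$ decisions, $M^k$ alternatives per decision, and a terminal reward in $\{0,1\}$. Let $\omega(s,\iota)$ and $\omega(s)=\max_\iota\omega(s,\iota)$ be its optimal values, defined by backward induction.

Given $s$, the coin is independent of the choice. A rule applied at every stage is consequently also the rule seen at the audited stages. It follows that $\omega^*$ is the optimal value of this process, and that $\hat u$ acts in it by maximizing $\hat\omega$.

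The rest is the argument of [11]. Let $\rho=\sqrt{\ln(2M^k)/(2W)}\le\alpha/(2K^2)$. The claim is that, if at most $i$ decisions remain at $s$, then

$$E\max_\iota|\hat\omega(s,\iota)-\omega(s,\iota)|\le i\rho.\tag{15}$$

Each $\hat\omega(s,\iota)$ averages $W$ independent variables in $[0,1]$. By induction, their mean is within $(i-1)\rho$ of $\omega(s,\iota)$, final outcomes being evaluated exactly. By Hoeffding's maximal inequality, the largest deviation of the $M^k$ averages from their means has expectation at most $\rho$. This proves (15).

Each decision therefore loses at most $2K\rho$ in expected value, and the total loss is at most $2K^2\rho\le\alpha$. By (15), the mean of $1-\hat\varepsilon$ is within $K\rho\le\alpha$ of $\omega^*$. By Hoeffding's inequality, $1-\hat\varepsilon$ is within $\alpha$ of its mean with probability at least $1-\beta$. ∎

To conclude, Lemma 4 gives $1-\omega^*\le V^*(1)+5\alpha$. Lemmas 3 and 5 give $V(\hat u,1+5\alpha)\le1-\omega^*+2\alpha$. Since $8\alpha\le\eta$, these relations imply (6) and, with the last statement of Lemma 5, also (7).

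One evaluation of VALUE makes at most $2(M^kW)^K$ calls to NEXT, and each of these makes at most $1+TN$ simulator calls. Computing the targets and booked costs of one scenario takes a number of operations polynomial in $T$ and $n_u$. Finally, $K=O(\eta^{-12})$ and $\ln(M^kW)=O(\eta^{-6}\ln(2/\eta))$, which gives the stated $C(\eta)$. ∎

### Proof of Theorem 2

By the first inequality in (8), each cost is coercive, so the feasible programs attain their minima. Each update eliminates a survivor, and there are at most $n^2(T+1)$ tests between updates. This gives the count of programs.

Let $u^\circ$ attain $V^*(r)$, and let $\mathcal B$ be the set on which its cost exceeds $r$. Call a survivor *good* if it is outside $\mathcal B$. The main step is to repair $u^\circ$ on $\mathcal B$.

*Claim.* Suppose that the node $\mathcal C$ contains a good survivor and that all tests at larger levels pass. Then some controller $u$ agrees with $u^\circ$ on all good survivors and satisfies

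$$\sum_{\delta\in\mathcal C}q_\delta\big(\ell(u,\delta)-r\big)_+\le(\eta+2\kappa)\,r\,q(\mathcal C\cap\mathcal B).\tag{16}$$

To prove the claim, consider the descendants $\mathcal C'$ of $\mathcal C$ that have positive weight, contain no good survivor, and have a good survivor in their parent. These nodes are disjoint. They cover the survivors in $\mathcal C\cap\mathcal B$, as is seen by descending from $\mathcal C$ to the singleton of such a survivor.

For each $\mathcal C'$, take a good survivor $\delta$ in its parent and a solution $u'$ of the test $(\delta,\mathcal C')$. Let $e=u^\circ(\delta)-u'(\delta)$ be the difference between the two input sequences in scenario $\delta$. Both cost at most $r$ there, so $\|e\|_\circ\le2r$ by (8).

Set $u=u'+e$ on $\mathcal C'$, and $u=u^\circ$ outside all these nodes. If $\mathcal C'$ has level $t$, inputs before stage $t$ are constant on its parent. Hence $u$ and $u^\circ$ agree on $\mathcal C'$ before stage $t$, and $u$ is causal. By (8) and (9), the node $\mathcal C'$ contributes at most $(\eta r+2\kappa r)\,q(\mathcal C')$ to the sum in (16). This proves the claim.

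Next, every update satisfies $f(\mathcal B)\ge\lambda$. This is immediate if $\delta\in\mathcal B$ or if $\mathcal C$ has no good survivor. Otherwise, the controller of the claim is feasible for the failing test, so

$$\eta r\,q(\mathcal C)<(\eta+2\kappa)\,r\,q(\mathcal C\cap\mathcal B),$$

which again gives $f(\mathcal B)\ge\lambda$. Since $f(\Delta)=1+\lambda$, the final weights satisfy

$$(p-q)(\Delta)\le(1+1/\lambda)\,(p-q)(\mathcal B).$$

Let $\mathcal U=\{\delta:\ell(\tilde u,\delta)>(1+\eta)r\}$. If a good survivor remains, the claim for $\mathcal C=\Delta$ and Markov's inequality give $q(\mathcal U)\le q(\mathcal B)/\lambda$. If none remains, this inequality is trivial. Therefore

$$p(\mathcal U)\le q(\mathcal U)+(p-q)(\Delta)\le(1+1/\lambda)\,p(\mathcal B),$$

which is (10).

For rational polyhedral costs, all the programs are linear. To keep the numbers of polynomial length, round $q$ down after each update to multiples of $\xi p_{\min}/n^2$, where $p_{\min}=\min_\delta p_\delta$ and $\xi>0$ is fixed. Rounding removes a total weight of at most $\xi p_{\min}$. An update occurs only if $\mathcal B$ is nonempty, in which case this weight is at most $\xi V^*(r)$. The rest of the argument is unchanged. ∎

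### Proof of Theorem 3

*Part a).* Take a graph on $n$ vertices and an integer $2\le s\le n$. Orient the edges, and let $y_i$ be the signed incidence vector of vertex $i$, padded with private unit coordinates so that $\|y_i\|^2=n$. For $i\ne j$, the product $y_i^\top y_j$ is $-1$ if the vertices are adjacent and 0 otherwise. Let $\delta=i$ be uniform, and let $\ell(u,i)=\|u-y_i\|^2$.

For $s$ vertices spanning $e$ edges, the smallest mean cost is attained at their centroid and equals $n-n/s+2e/s^2$. If $e=0$, all $s$ costs equal this mean. Set

$$r=n-n/s,\qquad\varepsilon=1-s/n,\qquad\eta=n^{-3}.$$

An independent set of size $s$ gives $V^*(r)\le\varepsilon$. If there is none, then $\eta r<2/s^2$ shows that every $u$ meets the limit $(1+\eta)r$ on at most $s-1$ vertices. Hence $V^*((1+\eta)r)\ge\varepsilon+1/n>\varepsilon+2\eta$.

*Parts b) and c).* The following result of [22] is used. For each $d\ge3$ and $\xi>0$, given a $d$-uniform hypergraph with vertex weights summing to one, it is NP-hard to distinguish whether some vertex cover has weight at most $1/(d-1)+\xi$ or every vertex cover has weight at least $1-\xi$.

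Let the scenarios be the vertices, with their weights as probabilities. For each edge $e$ and each $i\in e$, introduce a variable $x_{e,i}$, subject to $\sum_{i\in e}x_{e,i}=1$. Eliminating one variable per edge leaves an unconstrained input $u$. Two facts are needed:

- A vertex cover yields a 0–1 point $x$ whose nonzero entries all belong to vertices of the cover.
- For every $x$, the vertices $i$ such that $x_{e,i}\ge1/d$ for some $e\ni i$ form a vertex cover.

For b), take $r=1$ and

$$\ell(x,i)=\max\Big\{\max_{e,\ j\in e}|2x_{e,j}-1|,\ \max_{e\ni i}|2\kappa x_{e,i}+1|\Big\}.$$

Condition (8) holds with $\|\cdot\|_\circ=2\|\cdot\|_\infty$ applied to differences of points $x$. If $\kappa=1$, listing the terms with $j\ne i$ twice makes the linear part independent of $i$. A cover gives cost 1 at every vertex outside it. Conversely, $x_{e,i}\ge1/d$ implies $\ell(x,i)\ge1+2\kappa/d>1+\eta$. The two cases of [22] thus give the two cases of b).

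For c), choose $d$ with $1/(d-1)\le\xi/2$, and apply [22] with $\xi/2$ in place of $\xi$. Let $n_e$ be the number of edges, and take $r=1/(2Fd^2)$ and

$$\ell(x,i)=\sum_{e\ni i}x_{e,i}^2+\frac r{n_e}\|x\|^2.$$

A cover gives cost $r$ at every vertex outside it, while $x_{e,i}\ge1/d$ implies $\ell(x,i)>Fr$. ∎
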